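# First mentions and the value of dependent soft-labels in supervised classification

Claude

*Autonomous unpublished manuscript*

**Abstract.** Suppose that $m$ experts label each training example, and that their votes are Dirichlet-Multinomial with overdispersion parameter $\alpha$. Ahfock and McLachlan showed that logistic regression on the vote counts has efficiency $m(1+\alpha)/(m+\alpha)$ relative to ground-truth labels, which never exceeds $1+\alpha$. We determine how far this can be improved without modelling the dependence between votes. We require only that the votes be exchangeable, and that a class mentioned for the first time be drawn from the posterior probabilities of the classes not yet mentioned. With two classes the known efficiency is optimal. With three or more classes it is not, and the sharp ceiling is $\sum_{k<m}\alpha/(\alpha+k)\sim\alpha\log m$. A concave partial likelihood with no tuning parameters approaches this ceiling for three univariate normal classes. For $g$ balanced classes the optimal efficiency of a large panel is of order $\alpha+g$. Vote counting is then nearly optimal when $\alpha\gg g$, and the partial likelihood is nearly optimal when $1+\alpha\ll g$, uniformly in $m$.

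## 1 Introduction

Training examples are often labelled by a panel whose members disagree. Their disagreement carries information about the posterior probabilities of class membership, but their votes are seldom independent. It is therefore useful to know how many ground-truth labels a panel is worth.

Ahfock and McLachlan (2021) modelled the vote counts for a feature vector $y$ as Dirichlet-Multinomial$(m,\alpha\tau(y))$, where $\tau(y)$ is the vector of $g$ posterior class-probabilities. For $g=2$, they proved that logistic regression on the counts has asymptotic relative efficiency
$$B=\frac{m(1+\alpha)}{m+\alpha},$$
and the same calculation applies for every $g$. They interpreted the limit $1+\alpha$ as a bound on the gain available from imperfect manual labels.

Their estimator remains consistent when the Dirichlet model is wrong. We ask how much better an estimator can be if it too must tolerate unknown dependence. In particular, it must tolerate experts who copy one another in an arbitrary pattern that changes with $y$.

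The answer depends on the number of classes. However the experts copy, the order in which *distinct* classes are first mentioned is a sample without replacement from $\tau(y)$. For two classes this order is just the first vote. For three classes it also records which of the other two came next, and a large panel reveals this even when both are rare.

Put
$$\kappa=\sum_{k=0}^{m-1}\frac{\alpha}{\alpha+k}.$$
When the votes are in fact Dirichlet-Multinomial, the optimal efficiency is as follows.

| Classes | Optimal efficiency under unknown dependence |
|---|---|
| $g=2$ | exactly $B$ |
| $g\ge3$, $m\ge2$ | strictly above $B$ for almost every coefficient vector |
| $g\ge3$, supremum over classification problems | exactly $\kappa$ |
| $g$ balanced classes | of order $\min(\kappa,\alpha+g)$ |

Section 2 reviews earlier work and introduces the labelling model. Section 3 gives the estimator, the exact information bound, the normal example and the analysis for many classes. Section 4 evaluates the bounds numerically, and Section 5 discusses limitations.

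## 2 Dependent labelling

### 2.1 Prior work

The quantity $B$ is the effective sample size of Kish (1965) at intraclass correlation $1/(1+\alpha)$. Ceilings of this kind have recently been reported for panels of language models (Kohli, 2026; Li et al., 2026). Cheng et al. (2022) give efficiency theory for individual and aggregated binary labels, including semiparametric procedures, when annotators are conditionally independent. Quasi-likelihood for multiclass proportions is optimal among linear estimating equations; see Firth and Sammut (2023).

Two extremes are classical. If the vote distribution is fully specified, maximum likelihood is efficient and can improve on quasi-likelihood, at the cost of robustness (Firth, 1987). If only the conditional mean is specified, the bound of Chamberlain (1987) applies and gives $B$. Our model lies between these extremes. For $g=2$ it coincides with the second, so the two-class case of Theorem 2 is an instance of Chamberlain's bound. The new results concern $g\ge3$.

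We use several known ideas. The distinct values of a species sampling sequence with a non-atomic base measure are independent draws from that measure (Korwar and Hollander, 1973; Pitman, 1996). This motivates counting word types rather than tokens (Goldwater et al., 2006; see also Elkan, 2006). With finitely many classes, a fresh opinion can repeat an earlier vote and cannot then be distinguished from a copy. We handle this with a partial likelihood (Cox, 1975) of Plackett–Luce form (Luce, 1959; Plackett, 1975). The least favourable family in Theorem 4 adapts the baseline-hazard perturbation used for the Cox model (Begun et al., 1983).

### 2.2 First mentions

Fix $y$ and write $\tau=\tau(y)$, with all $\tau_i>0$, and $\tau(A)=\sum_{i\in A}\tau_i$. Let $V_1,\dots,V_m\in\{1,\dots,g\}$ be the votes, and $S_i$ the number of votes for class $i$. Let $A_k$ be the set of classes absent from $V_1,\dots,V_k$. The labelling model is
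$$\operatorname{pr}(V_{k+1}=i\mid V_1,\dots,V_k)=\Gamma_k\,\tau_i\qquad(i\in A_k,\ 0\le k<m),\tag{1}$$
where $\Gamma_k$ is an unspecified function of $y$ and the earlier votes. Nothing is assumed about how often a class is repeated, or which one. Necessarily $\Gamma_0=1$.

For exchangeable votes, (1) is a linear restriction on the law of $S$. Let $S_{-ij}$ denote the counts other than $S_i,S_j$, and define
$$\mathcal V_\tau=\operatorname{span}\{f(S_{-ij})(\tau_jS_i-\tau_iS_j):\ i\ne j,\ f\text{ arbitrary}\}.$$

**Lemma 1.** *An exchangeable vote distribution satisfies (1) if and only if every member of $\mathcal V_\tau$ has mean zero.*

*Proof.* Condition (1) says that $\tau_j\operatorname{pr}(v,i)=\tau_i\operatorname{pr}(v,j)$ for every initial sequence $v$ of length $k<m$ that avoids $i$ and $j$. Let $v$ have counts $s_h$, and write $(a)_b$ for a falling factorial. By exchangeability,
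$$\operatorname{pr}(v,i)=\mathbb E\Big\{S_i\prod_{h\ne i,j}(S_h)_{s_h}\Big\}\Big/(m)_{k+1}.$$
By triangularity, the products with $\sum_h s_h<m$ form a basis for the functions of $S_{-ij}$ on the set $\{S_i+S_j>0\}$. Off this set, $\tau_jS_i-\tau_iS_j=0$. ∎

For $g=2$ the only restriction is $\mathbb ES_1=m\tau_1$. For $g\ge3$ the space $\mathcal V_\tau$ contains nonlinear functions.

### 2.3 Copying panels

In a *copying panel*, the experts are divided into $K$ blocks by a random partition. Each block votes for one draw from $\tau$, the draws being independent of each other and of the partition. The experts are then listed in uniformly random order.

Given the partition and the order, (1) holds with $\Gamma_k$ the indicator that expert $k+1$ starts a new block. Averaging preserves the form of (1). Every copying panel therefore satisfies the model, even if its partition law depends on $y$.

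The Dirichlet-Multinomial model is a copying panel (Blackwell and MacQueen, 1973). Expert $k+1$ starts a new block with probability $\gamma_k=\alpha/(\alpha+k)$, and otherwise copies a uniformly chosen predecessor. Thus $\mathbb EK=\kappa$ and
$$p_{ik}:=\operatorname{pr}(V_{k+1}=i\mid V_1,\dots,V_k)=\frac{\alpha\tau_i+S_{ik}}{\alpha+k},\tag{2}$$
where $S_{ik}$ counts class $i$ among the first $k$ votes. We denote this exchangeable law by $P_\tau$. Under $P_\tau$ we have $\Gamma_k=\gamma_k$, and a set of classes of total probability $t$ receives none of the first $k$ votes with probability
$$r_k(t)=\prod_{l<k}(1-\gamma_lt)\le e^{-\kappa_kt},\qquad \kappa_k=\sum_{l<k}\gamma_l.\tag{3}$$

## 3 Relative efficiency

**Assumption 1.** The $n$ training observations $(Y,V_1,\dots,V_m)$ are independent and identically distributed, and $\operatorname{cov}(Y)$ is finite and positive definite. Given $Y=y$, the votes satisfy (1) with $\tau_i(y;\beta)\propto\exp(\beta_i^{\mathsf T}x)$, where $x=(1,y^{\mathsf T})^{\mathsf T}$ and $\beta_g=0$.

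Let $\mathcal P^\circ$ denote this model, and let $\mathcal P$ be the submodel in which the votes are exchangeable given $Y$. As in Ahfock and McLachlan (2021), estimation is discriminative, so the law of $Y$ is held fixed when $\beta$ varies.

A perturbation $b$ of $\beta$ changes the linear predictors by $u_i=b_i^{\mathsf T}x$. Write $\bar u$ and $\sigma(u)$ for the mean and variance of $u_i$ under $\tau$, and $\bar u_A$ and $\sigma_A(u)$ for those under $\tau$ conditioned on $A$. A quadratic form $W(u)$, which may depend on $y$, defines a matrix $I[W]$ through $b^{\mathsf T}I[W]b=\mathbb E_YW(u)$. The Fisher information in a ground-truth label is $I_{LR}=I[\sigma]$, which is positive definite.

Suppose that $\sqrt n(\hat\beta-\beta)$ has a limit law with second-moment matrix $M$. We take the trace formula of Ahfock and McLachlan as the definition of efficiency,
$$\mathrm{ARE}(\hat\beta)=\frac{\operatorname{trace}(JI_{LR}^{-1})}{\operatorname{trace}(JM)},$$
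where $J$ is half the Hessian of the error rate at $\beta$. The general bounds below hold for any nonzero positive semidefinite $J$. Their estimator $\hat\beta_M$ maximises the sample sum of $\sum_iS_i\log\tau_i$.

Let $\mathrm{ARE}^*$ be the supremum of the ARE over estimators that are consistent throughout $\mathcal P$ and regular at the true distribution. Regularity means that the limit law is unchanged by local alternatives within $\mathcal P$.

We use two standard results.

* **Concave criteria** (Niemiro, 1992). Suppose that a criterion is concave in $\beta$, and that its gradient $\psi$ is square integrable near the maximiser of its expectation. If that expectation has a negative definite Hessian $-H$ at its maximiser, then the sample maximiser is asymptotically linear with influence function $H^{-1}\psi$.
* **Convolution bound** (van der Vaart, 1998, Lemma 7.6 and Theorem 8.8). Suppose that a submodel indexed by $\beta$ has continuously differentiable root densities and continuous nonsingular information $I$. Then every regular estimator has $M\succeq I^{-1}$. By Theorem 8.11 there, the same bound holds for all estimators in the local asymptotic minimax sense.

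Each estimator constructed below is based on an estimating function that is unbiased throughout the model, is $O(\|x\|)$, and has derivative $O(\|x\|^2)$. Its regularity follows in the usual way, by differentiating the unbiasedness identity and applying Le Cam's third lemma.

### 3.1 The first-mention estimator

Let $\hat\beta_F$ maximise the sample sum of
$$\ell(\beta)=\sum_{k=0}^{m-1}\mathbf 1(V_{k+1}\in A_k)\log\frac{\tau_{V_{k+1}}}{\tau(A_k)}.\tag{4}$$
If only the counts of an exchangeable panel are recorded, the votes may be placed in random order.

**Theorem 1.** *Under Assumption 1, $\sqrt n(\hat\beta_F-\beta)\to N(0,I_F^{-1})$, where $I_F=I[W_F]$ and*
$$W_F(u)=\sum_{k<m}\mathbb E\{\Gamma_k\,\tau(A_k)\,\sigma_{A_k}(u)\}\ \ge\ \sum_{i<j}\tau_i\tau_j(u_i-u_j)^2\,\frac{\operatorname{pr}(S_i+S_j>0)}{\tau_i+\tau_j}\ \ge\ \sigma(u).\tag{5}$$
*The estimator is efficient in $\mathcal P^\circ$. For exchangeable votes, averaging (4) over all orderings does not increase the asymptotic covariance. For $g=2$ this averaging gives $\hat\beta_M$.*

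*Proof.* The derivative of $\ell$ in direction $b$ is
$$U(u)=\sum_k\mathbf 1(V_{k+1}\in A_k)(u_{V_{k+1}}-\bar u_{A_k}).$$
The second derivative is $-\sum_k\mathbf 1(V_{k+1}\in A_k)\sigma_{A_k}(u)$, so $\ell$ is concave. By (1), the terms of $U$ are martingale differences. Hence $\mathbb EU=0$, and both $\mathbb EU^2$ and minus the expected second derivative equal $W_F$.

Writing each variance as a sum over pairs gives
$$W_F(u)=\sum_{i<j}\tau_i\tau_j(u_i-u_j)^2\sum_k\mathbb E\frac{\Gamma_k\mathbf 1(i,j\in A_k)}{\tau(A_k)}.\tag{6}$$
Splitting according to the first vote in $\{i,j\}$ gives
$$\operatorname{pr}(S_i+S_j>0)=(\tau_i+\tau_j)\sum_k\mathbb E\{\Gamma_k\mathbf 1(i,j\in A_k)\}.\tag{7}$$
Since $\tau(A_k)\le1$ and $\Gamma_0=1$, both inequalities in (5) follow. In particular $I_F$ is nonsingular, and the result for concave criteria gives the limit law.

For efficiency, fix all conditional probabilities of repeated votes at their true values. Let the parameter govern only the choice among unmentioned classes. This submodel of $\mathcal P^\circ$ has log-likelihood (4), up to a term free of the parameter, so its information is $I_F$.

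For exchangeable votes, the averaged criterion has the same expected Hessian. Its score is $\mathbb E(U\mid S,Y)$, whose variance is no larger than that of $U$. When $g=2$ we have $\ell=\log\tau_{V_1}$, with average $m^{-1}\sum_iS_i\log\tau_i$. ∎

### 3.2 The information bound

For $\eta\in\mathbb R^g$, let $\tau^\eta$ be the probability vector proportional to $(\tau_ie^{\eta_i})$. Let $D_\tau(u)$ be the score of $P_{\tau^\eta}$ at $\eta=0$ in direction $u$. The votes are determined by $K$ draws from $\tau$ and by randomness that does not depend on $\tau$. Fisher information cannot increase on passing to a statistic, so
$$\mathbb ED_\tau(u)^2\le\kappa\,\sigma(u).\tag{8}$$
The next lemma reduces lower bounds to a calculation at a single feature vector.

**Lemma 2.** *Let the true vote law be $P_{\tau(y)}$, and let $O$ be an open subset of the open simplex that contains $\tau(Y)$ almost surely. Let $Q_{\tau,\eta}$ be exchangeable vote laws, smooth in $(\tau,\eta)$ near $O\times\{0\}$. Suppose that $Q_{\tau,0}=P_\tau$ and that $Q_{\tau,\eta}$ satisfies (1) for $\tau^\eta$. If $W$ is their Fisher information form at $\eta=0$ and $I[W]$ is finite, then every regular estimator has $M\succeq I[W]^{-1}$.*

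*Proof.* Take compact sets $O_\nu\uparrow O$, and put $\mathcal Y_\nu=\{y:\|y\|\le\nu,\ \tau(y)\in O_\nu\}$. At parameter $\beta+b$, use the vote law $Q_{\tau(y),u}$ for $y\in\mathcal Y_\nu$ and $P_{\tau(y;\beta+b)}$ otherwise.

For small $b$ this is a submodel of $\mathcal P$ with smooth positive densities. Its information is continuous, by compactness, (8) and dominated convergence. At $b=0$ it is at least $I_{LR}$, because $V_1$ is observed, and by (8) it tends to $I[W]$ as $\nu\to\infty$. Apply the convolution bound. ∎

Let $\Pi_\tau$ be the orthogonal projection onto $\mathcal V_\tau$ in $L^2(P_\tau)$, and put
$$W_*(u)=\|\Pi_\tau D_\tau(u)\|^2,\qquad I_*=I[W_*].$$
Let $O^*$ be the set of $\tau$ at which $\dim\mathcal V_\tau$ is maximal. The spanning functions are linear in $\tau$. Hence $O^*$ is open, its complement lies in the zero set of a nonzero polynomial, and $\Pi_\tau$ is smooth on $O^*$.

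Call $\beta$ *generic* if $\tau(Y;\beta)\in O^*$ almost surely. For fixed $y$ and slopes, the map from the intercepts to $\tau$ is a diffeomorphism. By Fubini's theorem, almost every $\beta$ is therefore generic. For $g=2$ every $\beta$ is generic.

**Theorem 2.** *Suppose that Assumption 1 holds with Dirichlet-Multinomial votes and generic $\beta$. Then*
$$\mathrm{ARE}^*=\frac{\operatorname{trace}(JI_{LR}^{-1})}{\operatorname{trace}(JI_*^{-1})}.$$
*If $g=2$, then $\mathrm{ARE}^*=B$. If $g\ge3$ and $m\ge2$, then $I_*-BI_{LR}$ is positive definite, and so $\mathrm{ARE}^*>B$.*

*Proof.* **The bound.** Put $t_\tau=D_\tau-\Pi_\tau D_\tau$. This function of $S$ has mean zero and is orthogonal to $\mathcal V_\tau$. For small $\eta$,
$$Q_{\tau,\eta}=P_{\tau^\eta}\{1-t_{\tau^\eta}(\eta)\}$$
is therefore an exchangeable probability law under which all of $\mathcal V_{\tau^\eta}$ has mean zero. It satisfies (1) by Lemma 1, and its score is $D_\tau-t_\tau=\Pi_\tau D_\tau$. Lemma 2 gives $M\succeq I_*^{-1}$.

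**Comparison with $B$.** Let $L(u)=(B/m)\sum_iS_i(u_i-\bar u)$. It belongs to $\mathcal V_\tau$, because $S_i-m\tau_i=\sum_j(\tau_jS_i-\tau_iS_j)$. The Dirichlet-Multinomial variance formula gives $\mathbb EL^2=B\sigma$. Differentiating $\mathbb ES=m\tau$ gives $\mathbb E(LD)=B\sigma$. Hence
$$W_*=B\sigma+\|\Pi(D-L)\|^2.\tag{9}$$
If $g=2$ and $u$ is not constant, then $L(u)$ spans $\mathcal V_\tau$, so the last term is zero.

Now let $g\ge3$ and $m\ge2$. Suppose that $u_i\ne u_j$, and take a third class $h$. Put
$$w=\mathbf 1(V_1=h)\{\tau_j\mathbf 1(V_2=i)-\tau_i\mathbf 1(V_2=j)\}.$$
Then $\mathbb E(w\mid S)=S_h(\tau_jS_i-\tau_iS_j)/\{m(m-1)\}$ belongs to $\mathcal V_\tau$. Since $\operatorname{pr}(V_1=h,V_2=i)=\gamma_1\tau_h\tau_i$, differentiation gives
$$\mathbb E(wD)=\gamma_1\tau_h\tau_i\tau_j(u_i-u_j)\ne0.$$
From (2),
$$\mathbb E(L\mid V_1,V_2)=\frac{1+\alpha}{2+\alpha}(u_{V_1}+u_{V_2}-2\bar u),$$
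so $\mathbb E(wL)=\frac{1+\alpha}{2+\alpha}\mathbb E(wD)$. As $D$ and $L$ are functions of $S$, the difference $D-L$ is not orthogonal to $\mathbb E(w\mid S)$. The last term of (9) is thus positive. For $b\ne0$ the vector $u$ is nonconstant with positive probability, so $I_*\succ BI_{LR}$.

**Attainment.** Take smooth functions $\chi_\nu(y,\tau)$ with values in $[0,1]$ and compact support in $\{\tau\in O^*\}$, increasing to one on that set. Define $\psi_\beta$ by
$$b^{\mathsf T}\psi_\beta=\chi_\nu\Pi_\tau D_\tau(u)+(1-\chi_\nu)L(u),\qquad\tau=\tau(y;\beta).$$
By Lemma 1, $\psi_\beta$ is unbiased throughout $\mathcal P$. Put $H=I[\chi_\nu W_*+(1-\chi_\nu)B\sigma]$, so that $H\succeq BI_{LR}$.

Consider the one-step estimator $\hat\beta_M+\hat H^{-1}\bar\psi$, where $\hat H$ and $\bar\psi$ are sample averages evaluated at $\hat\beta_M$. Throughout $\mathcal P$ we have $\mathbb E(S\mid Y)=m\tau$, so both $\hat\beta_M$ and the one-step estimator are $\sqrt n$-consistent.

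At the true law, differentiating the unbiasedness identity gives $-\mathbb E\,\partial\psi_\beta/\partial\beta^{\mathsf T}=H$. Convexity of the square gives $\operatorname{cov}(\psi_\beta)\preceq H$. The influence function is therefore $H^{-1}\psi_\beta$, and $M\preceq H^{-1}$. Finally, $H\to I_*$ as $\nu\to\infty$. ∎

### 3.3 Normal classes

Three classes already allow the largest possible gain. The example has two rare and similar classes beside a common one.

**Theorem 3.** *Suppose that Assumption 1 holds for a copying panel whose partition law does not depend on $y$. Then $\mathrm{ARE}^*\le\mathbb EK$. For every $g\ge3$ and $\varepsilon>0$, there are $g$ univariate normal classes with a common variance for which*
$$\mathrm{ARE}(\hat\beta_F)>\mathbb EK-\varepsilon.$$

*Proof.* Hold the partition law fixed and vary $\beta$. As in (8), the information is at most $(\mathbb EK)I_{LR}$. This proves the upper bound.

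For the example, let $\delta,z>0$. Take unit variances and means
$$\mu_1=0,\qquad\mu_2=\delta,\qquad\mu_i=2-i\quad(i\ge3).$$
Take prior probabilities $\pi_i$ proportional to
$$e^{-z},\quad e^{-z-\delta z+\delta^2/2},\quad1,\ \dots,\ 1.$$
The Bayes regions are intervals, in the order $g,\dots,3,1,2$. The boundary between classes 3 and 1 is $z-\tfrac12$, and that between classes 1 and 2 is $z$. Any other boundaries are $-\tfrac32,-\tfrac52,\dots$.

Consider adjacent classes $i,j$ with boundary $c$, and let $\phi$ be the standard normal density. A perturbation $b$ moves $c$ by $-(b_j-b_i)^{\mathsf T}(1,c)^{\mathsf T}/(\mu_j-\mu_i)$ to first order. As a function of this boundary, the error rate has first derivative zero and second derivative $\pi_i\phi(c-\mu_i)|\mu_j-\mu_i|$. Summing over boundaries,
$$b^{\mathsf T}Jb=\sum\frac{\pi_i\phi(c-\mu_i)}{2|\mu_j-\mu_i|}\{(b_j-b_i)^{\mathsf T}(1,c)^{\mathsf T}\}^2.$$

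Define $a$ by $a^{\mathsf T}b=(b_2-b_1)^{\mathsf T}(1,z)^{\mathsf T}$. As $\delta\to0$ with $z$ fixed, $\delta J$ tends to a positive multiple of $aa^{\mathsf T}$. Both information matrices are continuous in $\delta$ and nonsingular at $\delta=0$. Therefore
$$\mathrm{ARE}(\hat\beta_F)\ \to\ \frac{a^{\mathsf T}I_{LR}^{-1}a}{a^{\mathsf T}I_F^{-1}a}\bigg|_{\delta=0}.\tag{10}$$

At $\delta=0$ we have $\tau_1=\tau_2$, so both information forms are invariant under exchanging $b_1$ and $b_2$. They are thus block diagonal with respect to $d=b_2-b_1$ and $(b_1+b_2,b_3,\dots)$. Only the $d$-blocks enter (10).

To find these blocks, take $u=(-s/2,s/2,0,\dots,0)$ with $s=d^{\mathsf T}x$. Whenever $1,2\in A$, we have $\bar u_A=0$ and $\tau(A)\sigma_A(u)=\tau_1s^2/2=\sigma(u)$. Retaining only these terms in the definition of $W_F$, and using (7), gives
$$W_F(u)\ge\sigma(u)\,q(2\tau_1),\qquad q(t)=\frac{1-\mathbb E(1-t)^K}{t}.$$
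The density of $Y$ multiplied by $\tau_1(y)$ is $\pi_1\phi(y)$. The $d$-block of $I_{LR}$ is therefore $\pi_1/2$ times the identity, and that of $I_F$ is at least
$$\frac{\pi_1}2\int q\{2\tau_1(y)\}\,xx^{\mathsf T}\phi(y)\,dy.$$

As $z\to\infty$, we have $\tau_1(y)\le e^{y+1/2-z}\to0$. Also $q\le\mathbb EK$ and $q(0+)=\mathbb EK$. By dominated convergence, the integral tends to $\mathbb EK$ times the identity. The limit in (10) thus exceeds $\mathbb EK-\varepsilon$ for large $z$. Fix such a $z$ and take $\delta$ small. ∎

**Remark 1.** For Dirichlet-Multinomial votes, $\mathbb EK=\kappa\sim\alpha\log m$. Other panels with the same first two moments allow much larger gains. Let the panel form a single block with probability $1/(1+\alpha)$, and vote independently otherwise. Then $\hat\beta_M$ still has efficiency $B<1+\alpha$, while that of $\hat\beta_F$ approaches $(1+\alpha m)/(1+\alpha)$ in the example.

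### 3.4 Many classes

With many classes, the gain does not require a special configuration. The next theorem identifies the order of the optimal efficiency, and shows when each of the two simple estimators is nearly optimal.

**Theorem 4.** *Suppose that Assumption 1 holds with Dirichlet-Multinomial votes, and that $1/R\le g\tau_i(Y)\le R$ almost surely for every $i$.*

*(a) For all $m$, $\alpha$ and $g$,*
$$\frac{\kappa g}{g+2R\kappa}\le\mathrm{ARE}(\hat\beta_F)\le\mathrm{ARE}^*\le\min\Big\{\kappa,\ \frac{m(\alpha+Rg)}{m+\alpha}\Big\}.$$
*Both $\mathrm{ARE}^*$ and $\max\{\mathrm{ARE}(\hat\beta_F),B\}$ equal $\min(\kappa,\alpha+g)$ up to factors depending only on $R$.*

*(b) For every $\varepsilon>0$ there is $\theta_0=\theta_0(R,\varepsilon)>0$ such that, for all $m$,*
$$\mathrm{ARE}^*\le(1+\varepsilon)\,\mathrm{ARE}(\hat\beta_F)\quad\text{if }1+\alpha\le\theta_0g,$$
$$\mathrm{ARE}^*\le(1+\varepsilon)\,\mathrm{ARE}(\hat\beta_M)\quad\text{if }g\le\theta_0(1+\alpha).$$

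*Proof.* Normalise $u$ so that $\bar u=0$ and $\sigma(u)=1$. Then $\sum_iu_i^2\le Rg$. Put $a_i=\alpha\tau_i$ and $N=\min(\kappa,g)$.

(a) By (3), $\{1-r_m(t)\}/t\ge\kappa/(1+\kappa t)$. Substituting $t=\tau_i+\tau_j\le2R/g$ in (5) gives
$$W_F(u)\ge\frac{\kappa g}{g+2R\kappa}\ge\frac N{1+2R}.\tag{11}$$

For the upper bound, (2) expresses $D$ as a sum of martingale differences. A vote for class $i$ that follows $s$ earlier votes for $i$ contributes $a_iu_i/(a_i+s)$. Use
$$\frac{a^2}{(a+s)^2}\le\frac{a(1+a)}{(a+s)(a+s+1)},$$
sum over $s$, and apply Jensen's inequality. This gives
$$\mathbb ED^2=\sum_iu_i^2\,\mathbb E\sum_{s<S_i}\frac{a_i^2}{(a_i+s)^2}\le\sum_iu_i^2\,\mathbb E\frac{(1+a_i)S_i}{a_i+S_i}\le\frac m{m+\alpha}\sum_i(1+a_i)u_i^2.$$
The last sum is at most $Rg+\alpha$. Together with (8) and the convolution bound, this proves the displayed inequalities.

In particular, $\mathrm{ARE}^*\le R\min(\kappa,\alpha+g)$. A matching lower bound follows from (11) when $\alpha\le g$, and from $B\ge\min(m,\alpha)/2$ when $\alpha>g$.

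(b) The second assertion follows from (a), which gives $\mathrm{ARE}^*/B\le1+Rg/(1+\alpha)$.

For the first assertion, we construct a copying panel whose rate of fresh opinions varies with $\beta$, in such a way that repeated votes are almost uninformative. Put $\theta=(1+\alpha)/g$ and fix $T\ge1$. Constants in $O(\cdot)$ depend only on $R$ and $T$, and $\theta$ is taken to be small.

Let $k_0$ be the number of indices $k<m$ with $\kappa_k\le Tg$. Then $\kappa_{k_0}\le(T+1)N$. If $k_0<m$, then $\kappa_{k_0}>Tg$ and $N=g$. For $k<k_0$, define
$$\rho_k=\sum_i\tau_ir_k(\tau_i),\qquad c_k(u)=\rho_k^{-1}\sum_i\tau_ir_k(\tau_i)(u_i-\bar u),$$
and put $c_k=0$ for $k\ge k_0$. Note that $c_0=0$.

Since $\tau_i\le R/g\le\frac12$, we have $\rho_k\ge e^{-2RT}$. Also $0\le1-r_k(\tau_i)\le R\kappa_k/g$ and $\sum_i\tau_i|u_i|\le1$. It follows that
$$c_k=O(\kappa_k/g)=O(1)\qquad(k<k_0).\tag{12}$$
We compare both $W_F$ and the information in the constructed family with
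$$C=\sum_{k<k_0}\gamma_k\sum_i\tau_ir_k(\tau_i)(u_i-c_k)^2=\sum_{k<k_0}\gamma_k\sum_{i<j}\tau_i\tau_j(u_i-u_j)^2\,\frac{r_k(\tau_i)r_k(\tau_j)}{\rho_k}.$$

**Step 1: the first-mention information.** Comparing factors in (3) gives $r_k(s+t)\le r_k(s)r_k(t)$. Hence
$$\mathbb E\{\tau(A_k)\mid i,j\in A_k\}\le\rho_k+2R/g.$$
For $s,t\le\frac12$, the same comparison gives $r_k(s+t)\ge(1-4\kappa_kst)\,r_k(s)r_k(t)$. By Jensen's inequality, for $k<k_0$,
$$\mathbb E\frac{\mathbf 1(i,j\in A_k)}{\tau(A_k)}\ge\frac{r_k(\tau_i+\tau_j)}{\rho_k+2R/g}\ge\{1-O(1/g)\}\frac{r_k(\tau_i)r_k(\tau_j)}{\rho_k}.$$
Equation (6) now yields
$$C\le\{1+O(\theta)\}W_F.\tag{13}$$

**Step 2: the family.** Let expert $k+1$ draw a fresh label from $\tau^\eta$ with probability $\gamma_k\{1-c_k(\eta)\}$, and otherwise copy a uniformly chosen predecessor. These are valid probabilities for small $\eta$, because $c_0=0$ and $\gamma_k<1$ for $k\ge1$. Shuffling the votes gives a copying panel $Q_{\tau,\eta}$ of the kind required in Lemma 2.

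Shuffling cannot increase information. Differentiating the transition probabilities of the unshuffled sequence therefore bounds the information $W$ of this family by
$$W(u)\le\sum_{k<m}\sum_i\mathbb E\,\frac{\gamma_k^2\{\tau_i(u_i-c_k)+c_kS_{ik}/k\}^2}{p_{ik}},\tag{14}$$
where $c_kS_{ik}/k$ is read as zero for $k=0$.

**Step 3: unmentioned classes.** If $S_{ik}=0$, then $p_{ik}=\gamma_k\tau_i$. These terms of (14) contribute exactly $C$ over $k<k_0$. If $k_0<m$, the remaining ones telescope, and contribute
$$\sum_iu_i^2\sum_{k_0\le k<m}\gamma_k\tau_ir_k(\tau_i)\le\sum_iu_i^2\,r_{k_0}(\tau_i)\le Re^{-T/R}N.$$

**Step 4: mentioned classes.** For the terms with $S_{ik}\ge1$, use $(v+w)^2\le2v^2+2w^2$. To bound the first square, note that $\gamma_k^2\tau_i^2/p_{ik}\le a_i^2p_{ik}/S_{ik}^2$ and
$$\sum_k\mathbb E\frac{p_{ik}\mathbf 1(S_{ik}\ge1)}{S_{ik}^2}=\mathbb E\sum_{s=1}^{S_i-1}\frac1{s^2}\le2\operatorname{pr}(S_i>0)\le2\min(1,\kappa\tau_i)\le2RN\tau_i.$$
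We also have $a_i\le R\theta$ and $(u_i-c_k)^2=O(1+u_i^2)$. The first square thus contributes $O(\theta^2N)$ in total.

For the second square, $p_{ik}\ge S_{ik}/(\alpha+k)$ and $\sum_iS_{ik}=k$ give
$$\sum_{i:\,S_{ik}\ge1}\frac{\gamma_k^2c_k^2S_{ik}^2}{k^2p_{ik}}\le\frac{\gamma_kc_k^2\alpha}{k}.$$
For $k<k_0$ we have $\kappa_k\le\min(k,Tg)$, so (12) gives $c_k^2=O(k/g)$. The second square thus contributes $O(\alpha\kappa_{k_0}/g)=O(\theta N)$.

Combining Steps 3 and 4 with (11) and (13),
$$W\le C+\{Re^{-T/R}+O(\theta)\}N\le\{1+(1+2R)Re^{-T/R}+O(\theta)\}W_F.$$
Choose $T$ large and then $\theta_0$ small, so that $W\le(1+\varepsilon)W_F$. Lemma 2 completes the proof. ∎

**Remark 2.** The submodels in Theorems 3 and 4 are copying panels. Those upper bounds on efficiency therefore hold even for estimators that need only be regular among copying panels.

## 4 Numerical comparison

Table 1 evaluates the bounds at some of the panel sizes and overdispersion parameters used by Ahfock and McLachlan. The proof of (11) uses only the upper bound on $\tau_i$. It gives $\mathrm{ARE}(\hat\beta_F)\ge\kappa/(1+0.02\kappa)$ whenever every posterior class-probability is at most $0.01$.

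**Table 1.** *Efficiency relative to ground-truth labels, computed from the formulas above.*

| $\alpha$ | $m$ | Vote counts, $B$ | Guarantee for $\hat\beta_F$ if all $\tau_i\le0.01$ | Sharp ceiling for $g\ge3$, $\kappa$ |
|---|---|---|---|---|
| 1 | 10 | 1.82 | 2.77 | 2.93 |
| 1 | 50 | 1.96 | 4.13 | 4.50 |
| 1 | 100 | 1.98 | 4.70 | 5.19 |
| 10 | 10 | 5.50 | 6.28 | 7.19 |
| 10 | 50 | 9.17 | 13.42 | 18.34 |
| 10 | 100 | 10.00 | 16.42 | 24.44 |

The gains are moderate because $\kappa$ grows logarithmically. For the panel in Remark 1 with $\alpha=1$ and $m=100$, vote counting still has efficiency $1.98$, whereas the sharp ceiling is $50.5$.

## 5 Conclusion

Under the first-mention model, the ceiling $1+\alpha$ is a feature of two-class problems. With three or more classes, a copying panel can be worth as many ground-truth labels as its expected number of independent opinions, and no more. Approaching this value requires no knowledge of who copied whom.

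For $g\ge3$, condition (1) is stronger than unbiasedness of the votes. Some strengthening is necessary, since Chamberlain's bound excludes any gain under unbiasedness alone. The condition can fail when, given the features, a vote for one class makes a similar class more likely to be mentioned next. A nested version of (1) would be a natural extension.

The results are first-order in $n$ and assume that the logistic model is correct. Theorem 2 gives the optimal efficiency for generic coefficients, but it does so through a projection whose dimension grows quickly with $m$ and $g$. We have not determined whether combining $\hat\beta_F$ with $\hat\beta_M$ comes within a universal constant of that bound when the classes are unbalanced.
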